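# A monotone potential and freezing conditions for absolute-curvature Barzilai–Borwein stepsizes on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** BB-ManPG computes its proximal parameter $t_k$ from ambient secants and takes the absolute value of the curvature, so that $t_k$ can keep adapting on concave quadratics. We ask whether it does keep adapting, for $\ell_1$-regularized PCA on the sphere with a positive definite data matrix and exact subproblem solves. There are three main contributions. (i) The linearized long Barzilai–Borwein (BB) rule has an exact monotone potential, despite its delay. Consequently, every run of the long rule that converges to a nondegenerate, nonresonant minimizer either backtracks infinitely often or *freezes*: $t_k$ converges. (ii) Suppose also that the safeguards are inactive and the reduced Hessian has condition number $\kappa>1$. For almost every initial parameter and nearby initial point on the active face, finite backtracking forces one of two explicit limits and a convergence factor of *at least* $(\kappa-1)/(\kappa+1)$. This is the worst-case factor of the classical BB method. (iii) When $\kappa\ge3$, the alternating rule of BB-ManPG has an explicit cone of starting points near a nondegenerate minimizer on which it is slower than the best constant parameter. Without the $\ell_1$ term we also give a nonlocal trapping region. The dichotomy in (i) is false for the alternating rule, and we leave open whether (ii) has an analogue for it.

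**Keywords:** Barzilai–Borwein stepsize; proximal gradient method; sphere; sparse PCA; Lyapunov function; nonmonotone line search

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 37N40

## 1. Introduction

A sparse leading principal component can be computed from the composite problem

$$\min_{\|x\|=1}\ F(x):=-\tfrac12x^\top Qx+\mu\|x\|_1, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive definite and $\mu\ge0$. The manifold proximal gradient method (ManPG) [1] solves (1) with the default parameter $t=1/L$, where $L=\|Q\|$.

Tang and Chen [2] proposed BB-ManPG, which selects $t_k$ by the Barzilai–Borwein (BB) formulas [3] and uses the nonmonotone line search of Grippo, Lampariello, and Lucidi (GLL) [4]. Its secants are ambient differences, so on (1) the measured curvature is always negative. A sign test would therefore leave $t_k=1/L$ forever, and they take the absolute value to prevent this. Their convergence theory holds for any safeguarded sequence $t_k$ and does not describe the sequence that the rule produces. We ask: *does the absolute value keep the parameter adaptive, or does the parameter freeze anyway?*

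For strictly convex quadratics, BB steps converge globally [5] and R-linearly [6]. Riemannian variants [7, 8] use differences of Riemannian gradients and so measure the curvature that governs local convergence. The ambient rule measures something else. On (1), the reduced Hessian is $A=cI-B$, where $c$ is the Lagrange multiplier and $B$ is the compression of $Q$ to the active tangent space. The absolute-curvature rule sees $B$. It proposes long steps for stiff directions and short steps for flat ones, which reverses the usual BB feedback.

Two lines of earlier work are closest to ours. Akaike [9], Forsythe [10], and Pronzato, Wynn, and Zhigljavsky [11] used monotone, scale-invariant quantities to determine the limiting behavior of steepest descent and related methods. Those stepsizes depend on the current gradient, and [11] explicitly excludes BB. For the classical BB rules, Yang and Yuan [12] proved that every trajectory converging to a nondegenerate minimizer has root factor at most $(\kappa-1)/(\kappa+1)$. They also constructed a Lyapunov function that certifies decay on quadratics [13]. It does not make the stepsizes converge, and classical BB can have attracting cycles [14].

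Three obstacles separate these results from our question. The stepsize is delayed, the iteration is nonlinear and nonsmooth, and the normalized dynamics have singular points and unstable equilibria. We handle the delay by an exact identity in the joint variable (direction, stepsize). The identity survives safeguarding and summable errors, and it remains valid at the singular points.

Our contributions are the following.

1. We give a monotone potential for the linearized long rule. Every run of that rule which converges to a nondegenerate, nonresonant minimizer with finitely many backtracks has a convergent $t_k$ (Theorem 1).
2. With inactive safeguards and $\kappa>1$, we determine the possible limits and exact rates of such runs, outside a null set of local initial pairs $(x_0,t_0)$ (Theorem 2). The upper bound of [12] becomes a lower bound. In this setting, beating the best constant parameter asymptotically requires infinitely many backtracks.
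3. For the alternating rule of [2] we give a local trapping cone, valid in particular when $\kappa\ge3$ (Theorem 3), and a nonlocal trapping region when $\mu=0$ (Theorem 4).

Section 2 fixes the algorithm and assumptions. Section 3 derives the linearization and the potential. Section 4 proves the main results, Section 5 treats examples, and Section 6 lists limitations.

## 2. Preliminaries

At a unit vector $x$, ManPG computes

$$V_t(x)=\arg\min_{V\perp x}\ -\langle Qx,V\rangle+\frac1{2t}\|V\|^2+\mu\|x+V\|_1 . \tag{2}$$

With $V_k=V_{t_k}(x_k)$, the next iterate is $x_{k+1}=(x_k+\alpha_kV_k)/\|x_k+\alpha_kV_k\|$. Here $\alpha_k$ is the first of $1,\gamma,\gamma^2,\dots$ for which

$$F(x_{k+1})\le\max_{0\le j\le\min(k,M-1)}F(x_{k-j})-\delta\frac{\alpha_k}{2t_k}\|V_k\|^2, \tag{3}$$

with $\gamma,\delta\in(0,1)$ and $M\ge1$. Iteration $k$ *backtracks* if $\alpha_k<1$. A run stops only if $V_k=0$.

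We use the reciprocal $\theta_k=1/t_k\in J:=[1/t_{\max},L]$, where $t_{\max}>1/L$. Any $\theta_0\in J$ is allowed unless stated otherwise. For $s_k=x_{k+1}-x_k$, the absolute-curvature quotients are

$$\theta^{\rm BB1}_{k+1}=\frac{s_k^\top Qs_k}{\|s_k\|^2}\ \le\ \theta^{\rm BB2}_{k+1}=\frac{\|Qs_k\|^2}{s_k^\top Qs_k}\ \le\ L. \tag{4}$$

The *long* and *short* rules project $\theta_{k+1}^{\rm BB1}$ and $\theta_{k+1}^{\rm BB2}$, respectively, onto $J$. The *alternating* rule of [2] is long for even $k$ and short for odd $k$. All three satisfy $\theta_{k+1}\ge\theta_{k+1}^{\rm BB1}$.

We call a rule *BB1-directed* if $\theta_{k+1}\in J$ always lies between $\theta_k$ and $\theta^{\rm BB1}_{k+1}$, endpoints included. The long rule is BB1-directed, as are its damped and cyclic [15] versions.

Fix a stationary point $x_*$. Let $S$ be its support if $\mu>0$, and let $S=\{1,\dots,n\}$ if $\mu=0$. Write $\mathbb R^S$ for the vectors supported in $S$, and $P_S$ for the projector onto them. The unit sphere $\mathcal S$ of $\mathbb R^S$ is the *active face*. With $\xi=\operatorname{sign}(x_*)$, stationarity gives

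$$P_SQx_*-\mu\xi=cx_*,\qquad c=x_*^\top Qx_*-\mu\|x_*\|_1\le L. \tag{5}$$

Let $T=\{v\in\mathbb R^S:v\perp x_*\}$, with orthogonal projector $P_T$, and put

$$B=P_TQ|_T\succ0,\qquad A=cI-B.$$

**Assumption 1** (Nondegeneracy)**.** *We have $T\ne\{0\}$, $A\succ0$, and $|(Qx_*)_i|<\mu$ for $i\notin S$.*

**Assumption 2** (Nonresonance)**.** *There are no eigenvalues $\lambda,\lambda'$ of $A$, possibly the same one, with $\lambda+\lambda'=c$.*

Let $a\le b$ be the extreme eigenvalues of $A$, and let $\kappa=b/a$. Then $b<c$, and the best constant parameter has linearized factor $\min_t\|I-tA\|=(\kappa-1)/(\kappa+1)$.

## 3. The absolute-curvature rule near a minimizer

Assumption 1 is in force in this section.

### 3.1. Linearization on the active face

Near $x_*$ we use the analytic coordinate $w=AP_Tx$ on $\mathcal S$. We write $w=rv$ with $\|v\|=1$, and $w_k=r_kv_k$ along a run. Part (a) below is an elementary case of the identification property of ManPG; see [16] for the Stiefel manifold.

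**Lemma 1.** *The following hold for unit vectors $x$ near $x_*$, uniformly in $1/t\in J$ and $\alpha\in(0,1]$.*

*(a) $x+V_t(x)\in\mathbb R^S$.*

*(b) Let $x\in\mathcal S\setminus\{x_*\}$ and $\tau=\alpha t$, and let $x^+$ be the normalization of $x+\alpha V_t(x)$. Then $V_t(x)=-tr(v+O(r))$, and*

$$w^+=r\big((I-\tau A)v+O(r)\big),\qquad \theta^{\rm BB1}=\langle v,Bv\rangle+O(r). \tag{6}$$

*Each remainder is $r$ times a bounded function that is analytic in $(r,v,\tau)$, also at $r=0$.*

*(c) In the same situation,*

$$F(x)-F(x_*)=\tfrac12\langle w,A^{-1}w\rangle+O(r^3),\qquad F(x)-F(x^+)=\tau r^2\Big(1-\frac\tau2\langle v,Av\rangle+O(r)\Big). \tag{7}$$

*Proof.* (a) Put $z=P_S\big(x+t(Qx-\mu\xi-\nu x)\big)$, where $\nu$ is determined by $\langle z,x\rangle=1$. At $x=x_*$, (5) gives $\nu=c$ and $z=x_*$. By continuity, for $x$ near $x_*$ we have $\mu\operatorname{sign}(z)=\mu\xi$, and $|x_i/t+(Qx)_i-\nu x_i|<\mu$ for $i\notin S$. These are the optimality conditions of (2) with multiplier $\nu$. Hence $V_t(x)=z-x$.

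(b) For $x\in\mathcal S$ this gives $V_t(x)=-tg$, where $g=(I-xx^\top)(\mu\xi-P_SQx)$. Put $e=A^{-1}w$, so that $x=x_*+e+O(r^2)$. By (5),

$$\mu\xi-P_SQx=-cx+(ce-P_SQe)+O(r^2).$$

Thus $g=Ae+O(r^2)=r(v+O(r))$. Since $x^+=(x-\tau g)(1+\tau^2\|g\|^2)^{-1/2}$, we obtain

$$s:=x^+-x=-\tau r(v+O(r)),$$

with an analytic remainder. Now use $w^+=w+AP_Ts$, and cancel $\tau^2r^2$ in (4).

(c) On $\mathcal S$ near $x_*$, the function $F$ equals $-\frac12x^\top Qx+\mu\xi^\top x+\frac c2(\|x\|^2-1)$. The gradient of this quadratic in $\mathbb R^S$ vanishes at $x_*$. This gives the first expansion, with a remainder whose gradient in $w$ is $O(r^2)$. Inserting $w^+-w=-\tau r(Av+O(r))$ gives the second. ∎

**Remark 1.** *On $\mathcal S$ the subproblem multiplier is $\nu=c+O(r)$. The corrected quotient $\nu-\theta^{\rm BB1}$ therefore equals $\langle v,Av\rangle+O(r)$, and its linearization is the classical BB method. The absolute value does not make this correction.*

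### 3.2. A monotone potential

For a unit vector $v\in T$ and a real $\theta$, define

$$\Psi(v,\theta)=\phi(\theta)-\|(\theta I-A)v\|^2,\qquad \phi(\theta)=\theta^2+(c-\theta)^2.$$

The next lemma compares directions two steps apart, an idea from the classical analysis of steepest descent [9, 10]. The term $\phi$ absorbs the delay.

**Lemma 2.** *Let $v,v'$ be unit vectors, let $N=\|(\theta I-A)v\|$, and put $e=Nv'-(\theta I-A)v$. For every real $\theta'$,*

$$\Psi(v,\theta)-\Psi(v',\theta')=\|(\theta'I-A)v'-Nv\|^2+2(\theta'-\theta)\big(\langle v,Bv\rangle-\theta'\big)+2\langle e,(\theta'I-A)v\rangle. \tag{8}$$

*Proof.* Put $N'=\|(\theta'I-A)v'\|$ and $E=\langle e,(\theta'I-A)v\rangle$. By symmetry of $A$,

$$\langle(\theta'I-A)v',Nv\rangle=\langle(\theta I-A)v+e,(\theta'I-A)v\rangle=N^2+(\theta'-\theta)(\theta-\langle v,Av\rangle)+E.$$

Expanding the square gives

$$N'^2-N^2=\|(\theta'I-A)v'-Nv\|^2+2(\theta'-\theta)(\theta-\langle v,Av\rangle)+2E.$$

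Add the identity

$$\phi(\theta)-\phi(\theta')=2(\theta'-\theta)(c-\theta-\theta') \tag{9}$$

and use $c-\langle v,Av\rangle=\langle v,Bv\rangle$. ∎

In the linearized iteration $e=0$, and we obtain a dimension-free bound valid at every step.

**Corollary 1.** *Let $w_{k+1}=(I-A/\theta_k)w_k\neq0$ with $\theta_0>0$, and let $\theta_{k+1}$ lie between $\theta_k$ and $\langle v_k,Bv_k\rangle$. Put $\rho_k=\|w_{k+1}\|/\|w_k\|$. Then*

$$\Psi(v_k,\theta_k)=(c-\theta_k)^2+\theta_k^2(1-\rho_k^2)$$

*is nonincreasing. If $\theta_0=c$, then $1-\rho_k^2\le(1-\rho_0^2)/\rho_0^2$ for all $k$.*

*Proof.* The right side of (8) is nonnegative. If $\theta_0=c$, put $u=c/\theta_k$. Monotonicity gives $1-\rho_k^2\le(1-\rho_0^2)u^2-(u-1)^2$. The maximum of the right side over $u$ is $(1-\rho_0^2)/\rho_0^2$. ∎

For $\mu=0$, the choice $\theta_0=c$ is the default $t_0=1/L$. In the linearized iteration, a slow first step then makes every later step slow.

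## 4. Convergence analysis

We return to the nonlinear algorithm with the line search (3). Assumption 1 is in force except in Theorem 4, and $C$ denotes constants independent of $k$.

### 4.1. Convergence of the proximal parameter

We first show that the errors in (8) are summable. The argument is standard for GLL searches; compare [17].

**Lemma 3.** *Let $\theta_k\in J$ be arbitrary. At iterates in $\mathcal S$ near $x_*$, we have $\tau_k:=\alpha_kt_k\ge\tau_{\min}:=\min(1/L,\gamma/b)$. A run that converges to $x_*$ and eventually lies in $\mathcal S$ has $\sum_kr_k<\infty$. A run started in $\mathcal S$ sufficiently near $x_*$ stays in $\mathcal S$, satisfies $r_k\le Cr_0$, and converges to $x_*$ or stops there.*

*Proof.* By Lemma 1, a trial step passes (3) whenever

$$\tau\langle v,Av\rangle\le2-\delta-Cr. \tag{10}$$

For small $r$ this includes every $\tau\le1/b$, which proves the first claim.

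Put $\Delta_k=F(x_k)-F(x_*)$, and let $\bar\Delta_k$ be its maximum over the window in (3). By (6) and (7), $\Delta_k$ is comparable to $r_k^2$, and $r_{k+1}\le Cr_k$. The decrease term in (3) is therefore at least $\eta\Delta_{k+1}$ for a fixed $\eta>0$. Hence $(1+\eta)\Delta_{k+1}\le\bar\Delta_k$.

So $\bar\Delta_k$ is nonincreasing and $\bar\Delta_{k+M}\le\bar\Delta_k/(1+\eta)$ while the run stays in $\mathcal S$ near $x_*$. This proves summability. For a run started there, induction gives $\Delta_k\le\Delta_0$ and $r_k\le Cr_0$, so the estimates apply for all $k$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, consider an infinite run of a BB1-directed rule that converges to $x_*$. Either the run backtracks infinitely often, or $t_k$ converges.*

*Proof.* Suppose $\alpha_k=1$ for all large $k$. By Lemma 1(a) the run eventually lies in $\mathcal S$, so $\sum r_k<\infty$. Put

$$N_k=\|(\theta_kI-A)v_k\|,\qquad D_k=\|(\theta_{k+1}I-A)v_{k+1}-N_kv_k\|,\qquad\Psi_k=\Psi(v_k,\theta_k).$$

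Taking norms in (6) and substituting back gives

$$\theta_kr_{k+1}/r_k=N_k+O(r_k),\qquad N_kv_{k+1}=(\theta_kI-A)v_k+O(r_k). \tag{11}$$

Lemma 2 now yields

$$\Psi_k-\Psi_{k+1}=D_k^2+2(\theta_{k+1}-\theta_k)(\theta_{k+1}^{\rm BB1}-\theta_{k+1})+O(r_k)\ge D_k^2-Cr_k .$$

Since $\Psi_k$ is bounded, it converges to some $\Psi_\infty$, and $D_k\to0$. Also $|N_{k+1}-N_k|\le D_k$. Hence $\phi(\theta_k)-\phi(\theta_{k+1})\to0$.

By (9) and (11), every limit point $(v,v',\theta,\theta',N)$ of $(v_k,v_{k+1},\theta_k,\theta_{k+1},N_k)$ satisfies

$$Av=\theta v-Nv',\qquad Av'=\theta'v'-Nv,\qquad(\theta'-\theta)(c-\theta-\theta')=0. \tag{12}$$

If $v'=\pm v$, the first two equations give $\theta'=\theta$. Otherwise $v$ and $v'$ span an invariant plane on which $A$ has trace $\theta+\theta'$. Assumption 2 then gives $\theta+\theta'\ne c$, and again $\theta'=\theta$. Thus $\theta_{k+1}-\theta_k\to0$, so the limit points of $\theta_k$ form an interval.

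At any limit point, (12) gives $(\theta I-A)^2v=N^2v$. Therefore

$$\phi(\theta)-(\theta-\lambda)^2=\Psi_\infty$$

for some eigenvalue $\lambda$ of $A$. Each of these finitely many equations is a monic quadratic in $\theta$. The interval of limit points is thus a finite set, and hence a single point. ∎

### 4.2. The limit and the convergence rate

We exclude unstable limits by the strategy used for saddle avoidance in [18]. Our map need not be locally invertible, so we include the usual cone argument.

**Lemma 4.** *Let $G$ be $C^1$ near a fixed point $z$, and suppose $DG(z)$ has an eigenvalue of modulus greater than one. Then $z$ has a neighborhood $O$ such that the points whose forward orbits stay in $O$ form a null set.*

*Proof.* Split the space into the spectral subspaces $E_u$ and $E_c$ for moduli $>1$ and $\le1$. Choose norms on them such that $DG(z)$ expands $E_u$ by at least $\ell$ and has norm at most $\ell'$ on $E_c$, where $1<\ell'<\ell$. Use the maximum of these norms. Let $O$ be a closed ball about $z$ on which $G-DG(z)$ is $\eta$-Lipschitz, with $2\eta<\ell-\ell'$.

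Suppose two orbits in $O$ differ by $(d_u,d_c)\neq0$ with $\|d_u\|\ge\|d_c\|$. This inequality persists, and $\|d_u\|$ grows by at least $\ell-\eta>1$ per step, which is impossible. The closed set in question therefore meets each translate of $E_u$ at most once. By Fubini's theorem it is null. ∎

**Lemma 5.** *Suppose $a<b$ and $1/t_{\max}<c-b$, and use the long rule. There is a neighborhood of $x_*$ in $\mathcal S$ with the following property. For every null set $Z\subset T\times J$, the initial pairs $(w_0,\theta_0)$ over this neighborhood whose runs visit $Z$ form a null set.*

*Proof.* By (6) and Lemma 3, $\theta^{\rm BB1}_{k+1}$ stays in the interior of $J$, so the safeguard is inactive. Each iteration applies one of the countably many maps

$$\Phi_\alpha(w,\theta)=(w^+,\theta^{\rm BB1}),\qquad\alpha\in\{1,\gamma,\gamma^2,\dots\}.$$

It suffices to show that each of them pulls null sets back to null sets. Each is analytic on the connected set $\{0<\|w\|<\bar r\}\times\operatorname{int}J$. So it is enough that its Jacobian determinant is not identically zero, since it is then a local diffeomorphism outside a null set.

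Conjugate $\Phi_\alpha$ by the scaling $w\mapsto\eta w$ and let $\eta\to0$. By Lemma 1(b), the maps converge in $C^1$, locally on $w\ne0$, to

$$(w,\theta)\mapsto\big((I-\tau A)w,\ R(w)\big),\qquad \tau=\alpha/\theta,\quad R(w)=\langle w,Bw\rangle/\|w\|^2.$$

Choose $\theta$ with $I-\tau A$ invertible. By the Schur complement formula, the determinant of the limit map is a nonzero multiple of $\langle\nabla R(w),(I-\tau A)^{-1}Aw\rangle$. When $w$ is the sum of unit eigenvectors for $a$ and $b$, this equals

$$\frac{b-a}2\Big(\frac a{1-\tau a}-\frac b{1-\tau b}\Big)\ne0.\qquad∎$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $a<b$ and $1/t_{\max}<c-b$, and use the long rule. There is a neighborhood $\mathcal N$ of $x_*$ in $\mathcal S$ such that, for almost every $(x_0,t_0)\in\mathcal N\times[1/L,t_{\max}]$, the run is infinite and converges to $x_*$, and either it backtracks infinitely often or*

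$$t_k\to t_\infty\in\Big\{\frac1{c-a},\frac1{c-b}\Big\},\qquad \frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to\|I-t_\infty A\|\ge\frac{\kappa-1}{\kappa+1}. \tag{13}$$

*If $b>2c/3$, then in (13) necessarily $t_\infty=1/(c-a)$, and the factor is $1-a/(c-a)$.*

*Proof.* Lemma 3 gives convergence. Lemma 5 with $Z=\{0\}\times J$ shows that almost every run is infinite. Consider an infinite run with finitely many backtracks.

*Step 1: the even directions converge.* By Theorem 1 and its proof, $\theta_k\to\theta$ and $N_k\to N$. Every limit point $v$ of $v_k$ satisfies

$$(\theta I-A)^2v=N^2v,\qquad\langle v,Bv\rangle=\theta. \tag{14}$$

If $N=0$, then $\theta$ is an eigenvalue of $A$ with $2\theta=c$, contrary to Assumption 2. So $N>0$.

Let $P_\pm$ be the orthogonal projector onto $\ker(\theta I-A\mp NI)$, which may be trivial, and put $p_\pm=\|P_\pm v\|^2$. By (14), $p_++p_-=1$ and $N(p_+-p_-)=2\theta-c$. Thus $p_\pm$ do not depend on the limit point.

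By (11), $P_+v_{k+1}$ equals $P_+v_k$ times a scalar tending to $1$, plus $O(r_k)$. If $p_+>0$, the normalization of $P_+v_k$ therefore has summable increments and converges. The same argument applies to $(-1)^kP_-v_k$. Hence $v_{2k}$ converges, and we now write $v$ for its limit.

*Step 2: unstable limits.* Write the unit step as a map $\Phi$ of $(r,v,\theta)$. Since $N>0$, Lemma 1(b) shows that $\Phi$ is analytic near $z=(0,v,\theta)$ and near $\Phi(z)$. By (14), $\Phi^2(z)=z$. The set $\{r=0\}$ is invariant, and on it $\Phi$ acts by

$$(v,\theta)\mapsto\Big(\frac{(\theta I-A)v}{\|(\theta I-A)v\|},\ \langle v,Bv\rangle\Big).$$

We find an eigenvalue of $D\Phi^2(z)$ greater than one in two cases.

First, suppose $Ae=\lambda e$ with $e\neq0$ and $|\theta-\lambda|>N$. Then $e$ is orthogonal to the ranges of $P_\pm$. Perturbing the direction along $e$ changes neither the normalizing factor nor the quotient to first order. Hence $(0,e,0)$ is an eigenvector with eigenvalue $(\theta-\lambda)^2/N^2>1$.

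Second, suppose $N=\|\theta I-A\|$ and $p_+p_->0$. Then $a=\theta-N$ and $b=\theta+N$. Restrict the direction to the invariant plane spanned by $P_+v$ and $P_-v$. Let $u$ be the logarithm of the ratio of the absolute values of its $a$- and $b$-components. Apart from reversing the sign of the $b$-component, the map is

$$u^+=u+\log\frac{\theta-a}{b-\theta},\qquad\theta^+=c-\frac{a\exp(2u)+b}{\exp(2u)+1}. \tag{15}$$

Its Jacobian has the form $\left(\begin{smallmatrix}1&d_1\\d_2&0\end{smallmatrix}\right)$ with $d_1,d_2>0$. It has the eigenvalue $(1+\sqrt{1+4d_1d_2})/2>1$, whose square is an eigenvalue of $D\Phi^2(z)$.

Cover all fixed points of these two kinds by the interiors of countably many neighborhoods from Lemma 4. A run whose even states converge to such a point must visit one of the corresponding null sets. By Lemma 5, this happens only for a null set of initial pairs.

*Step 3: the remaining limits.* Otherwise $v$ lies in a single eigenspace, whose eigenvalue $\lambda$ satisfies $|\theta-\lambda|=N=\|\theta I-A\|$. Thus $\lambda\in\{a,b\}$, and $\theta=c-\lambda$ by (14). We have $r_{k+1}/r_k\to N/\theta$ by (11), and $\|x_k-x_*\|/r_k\to1/\lambda$. This proves (13).

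If $b>2c/3$, the choice $\lambda=b$ would give the factor $b/(c-b)-1>1$, contradicting convergence. For $\lambda=a$ we have $\theta\ge(a+b)/2$, so the factor is $1-a/(c-a)$. ∎

**Remark 2** (The short rule)**.** *For $\mu=0$, Theorems 1 and 2 also hold for the short rule. In that case $QT\subset T$, so $\theta^{\rm BB2}=\|Bv\|^2/\langle v,Bv\rangle+O(r)$. In the coordinate $B^{1/2}w$, a change of variables of the kind used in [11, 12], formula (6) holds with BB2 in place of BB1, and the proofs carry over. For $\mu>0$, the vector $Qv$ generally has a component outside $T$, and this reduction fails.*

### 4.3. The alternating rule

Alternation mixes two inner products, and the potential is no longer monotone. The next two results use only $\theta_{k+1}\ge\theta_{k+1}^{\rm BB1}$. They apply to BB-ManPG as published, with its safeguards, line search, and initial parameter.

Let $P_a$ be the orthogonal projector onto $\ker(A-aI)$.

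**Theorem 3.** *Let Assumption 1 hold with $a<b$, and let $p\in(0,1)$ satisfy*

$$c-pa-(1-p)b>(a+b)/2. \tag{16}$$

*Use the long, short, or alternating rule with $t_0=1/L$. If $x_0\in\mathcal S\setminus\{x_*\}$ is sufficiently near $x_*$ and $\|P_av_0\|^2\ge p$, then the run is infinite, converges to $x_*$, and backtracks only finitely often. Moreover,*

$$\limsup_k t_k\le\frac1{c-a},\qquad\liminf_k\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\ge1-\frac a{c-a}>\frac{\kappa-1}{\kappa+1}.$$

*Proof.* Choose $\vartheta$ strictly between the two sides of (16), so that $\theta_0=L>\vartheta$. Put

$$\zeta_k=\frac{\|(I-P_a)v_k\|}{\|P_av_k\|},\qquad\zeta_*=\sqrt{(1-p)/p}.$$

Since $\vartheta>(a+b)/2$, compactness gives $\omega<1$ such that $|1-\tau\lambda|\le\omega(1-\tau a)$ for all $\tau\in[\tau_{\min},1/\vartheta]$ and all eigenvalues $\lambda\ne a$. Also $1-\tau a\ge1-a/\vartheta>0$.

Suppose $\theta_k\ge\vartheta$ and $\zeta_k\le\zeta_*$. By (6), $P_aw_{k+1}\neq0$ and

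$$\zeta_{k+1}\le\omega\zeta_k+Cr_k,\qquad\theta_{k+1}\ge c-pa-(1-p)b-Cr_k.$$

Since $r_k\le Cr_0$, both hypotheses persist when $r_0$ is small. Since $r_k\to0$, we get $\zeta_k\to0$. Hence $\theta_k^{\rm BB1}\to c-a$, which proves the bound on $t_k$.

Eventually $t_k\langle v_k,Av_k\rangle\le1$, so (10) accepts the unit step. Finally, $r_{k+1}/r_k=1-t_ka+o(1)$ and $\|x_k-x_*\|/r_k\to1/a$. The strict inequality follows from $c-a>(a+b)/2$. ∎

Since $c>b$, a suitable $p$ exists whenever $\kappa\ge3$. For $\kappa>3$ one may take $p=(\kappa+1)/(2\kappa-2)$. On an ill-conditioned problem, it therefore suffices that slightly more than half of the squared residual lies in the slowest eigenspace.

For $\mu=0$ there is a trapping region that requires neither closeness to $x_*$ nor dominance of one eigenvector. Let $1=q_1\ge\dots\ge q_n>0$ be the eigenvalues of $Q/L$, and let $x^{(i)}$ be the coordinates of $x$ in an orthonormal eigenbasis. Define

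$$U_\varepsilon(x)=\sum_{q_i<1-\varepsilon}(x^{(i)})^2,\qquad W_\varepsilon(x)=\min_{m\in\mathbb R}\sum_{q_i\ge1-\varepsilon}(q_i-m)^2(x^{(i)})^2.$$

**Theorem 4.** *Let $\mu=0$ and $0<\varepsilon\le1/5$.*

*(a) Suppose $W_\varepsilon(x_0)>0$ and $U_\varepsilon(x_0)\le\varepsilon W_\varepsilon(x_0)$. Then the long, short, and alternating rules with $t_0=1/L$ satisfy*

$$\alpha_k=1,\qquad \frac1L\le t_k\le\frac1{(1-\varepsilon)^2L}\qquad\text{for all }k\ge0. \tag{17}$$

*(b) Let $\hat x$ be a unit vector with $W_{\varepsilon/2}(\hat x)>0$. The hypothesis of (a) holds after $K$ ManPG steps from $\hat x$ with $t=1/L$, provided*

$$K\ge\frac2\varepsilon\log\frac1{\varepsilon W_{\varepsilon/2}(\hat x)}.$$

*Proof.* Rescale so that $L=1$. At a nonstationary $x$, put

$$m=x^\top Qx,\qquad\sigma=\|(Q-mI)x\|,\qquad u=(Q-mI)x/\sigma.$$

Then $V_t(x)=t\sigma u$ and $x^\top Qu=\sigma$. The unit step satisfies

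$$x^+\propto\big(Q+(\theta-m)I\big)x,\qquad F(x)-F(x^+)=\frac{t\sigma^2}2\cdot\frac{2-t(m-u^\top Qu)}{1+t^2\sigma^2}. \tag{18}$$

It passes (3) whenever the last fraction is at least one.

(a) Assume inductively that $x=x_k$ satisfies the hypothesis and that $\theta=\theta_k\ge(1-\varepsilon)^2$. Let $P$ project onto the eigenvectors with $q_i<1-\varepsilon$. Then

$$\sigma^2\|Pu\|^2\le U_\varepsilon,\qquad\sigma^2\|(I-P)u\|^2\ge W_\varepsilon>0.$$

Hence $\|Pu\|^2\le\varepsilon/(1+\varepsilon)$. Also $W_\varepsilon\le\varepsilon^2/4$, so $\|Px\|^2\le\varepsilon^3/4$. Every unit vector $y\in\operatorname{span}(x,u)$ therefore has $\|Py\|^2\le\|Px\|^2+\|Pu\|^2\le\varepsilon$, and so

$$(1-\varepsilon)^2\le y^\top Qy\le1.$$

Applied to the direction of $s_k$, this gives $\theta_{k+1}\ge(1-\varepsilon)^2$. Applied to the compression of $Q$ to this plane, it gives $m-u^\top Qu\le9/25$ and $\sigma\le9/50$. Since $t\le25/16$, the fraction in (18) exceeds one. Thus $\alpha_k=1$.

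Finally, $\theta-m\ge(1-\varepsilon)^2-1\ge-(1-\varepsilon)/2$. For $q_i<1-\varepsilon\le q_j$ it follows that

$$|q_i+\theta-m|\le1-\varepsilon+\theta-m\le q_j+\theta-m,$$

and the middle term is positive. By (18), $W_\varepsilon$ stays positive and $U_\varepsilon/W_\varepsilon$ does not increase. This completes the induction.

(b) For $t=1$, positive definiteness gives $\sigma^2\le m\,u^\top Qu\le u^\top Qu$, so the unit step passes. It multiplies $x^{(i)}$, up to normalization, by $q_i+1-m$, where $0\le1-m\le1$. Hence it multiplies $U_\varepsilon/W_{\varepsilon/2}$ by at most

$$\Big(\frac{2-\varepsilon}{2-\varepsilon/2}\Big)^2\le \exp(-\varepsilon/2).$$

The claim follows from $U_\varepsilon(\hat x)\le1$ and $W_\varepsilon\ge W_{\varepsilon/2}$. ∎

## 5. Examples

The examples are analytic and have $\mu=0$.

### 5.1. Power-law spectrum problem

The concave test matrices of [2] have eigenvalues proportional to $1^2,2^2,\dots,n^2$. For these, the warm start in Theorem 4 can have length independent of $n$.

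**Corollary 2.** *Let $\mu=0$, let $Q$ have this spectrum, and fix $0<\varepsilon\le1/5$. From a uniformly random unit vector, take $\lceil(2/\varepsilon)\log(200/\varepsilon^4)\rceil$ ManPG steps with $t=1/L$, and then run BB-ManPG with $t_0=1/L$. With probability tending to one as $n\to\infty$, the run satisfies (17).*

*Proof.* Write the random point $\hat x$ as a normalized Gaussian vector. By Chebyshev's inequality, for $j=0,1,2$,

$$\sum_{q_i\ge1-\varepsilon/2}q_i^j(\hat x^{(i)})^2\to\int_{1-\varepsilon/2}^1q^j\frac{dq}{2\sqrt q}\quad\text{in probability}.$$

The quantity $W_{\varepsilon/2}$ is a continuous function of these three moments near their limits. The limiting density is at least $1/2$, so the limit of $W_{\varepsilon/2}(\hat x)$ is at least $(\varepsilon/2)^3/24=\varepsilon^3/192$. Apply Theorem 4(b). ∎

For $\varepsilon=1/5$, the warm start has 118 steps. On the event in Corollary 2, $t_k$ then never exceeds $25/(16L)$.

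For this spectrum, Assumption 2 says that $i^2+j^2=n^2$ has no positive solution. Descent modulo 4 verifies this when $n$ is a power of two, as in [2]. If also $n\ge4$ and $t_{\max}>n^2/L$, Theorem 2 applies with $b>2c/3$. The frozen factor is

$$2-\frac{n^2}{(n-1)^2}=1-\frac2n+O(n^{-2}).$$

To first order this equals the factor $(n-1)^2/n^2$ of $t=1/L$. The best constant parameter achieves $1-4/n+O(n^{-2})$.

These results do not contradict the speedups reported in [2], which use $\mu>0$ and a different warm start. Those runs accept only 14–52% of their unit steps. Theorem 2 suggests that the backtracking is a source of the speedup, although it does not prove this for the alternating rule.

### 5.2. Necessity of the hypotheses in Theorem 1

Take $n=3$, $x_*=(1,0,0)$, $\delta=1/2$, and $t_{\max}=10^4/L$. Table 1 gives two exact cycles of the linearized iteration.

**Table 1.** Cycles started from $w_0=(1,2)$.

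| Rule | $Q$ | $A$ | Assumption 2 | $\theta_0,\theta_1,\theta_2$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|---|
| Long | $\operatorname{diag}(7,6,1)$ | $\operatorname{diag}(1,6)$ | fails | $5,2,5$ | $\frac25(2,-1)$ | $\frac25w_0$ |
| Alternating | $\operatorname{diag}(58,32,27)$ | $\operatorname{diag}(26,31)$ | holds | $29,28,29$ | $\frac1{29}(3,-4)$ | $\frac3{406}w_0$ |

Each row gives a fixed point, with $r=0$, of the nonlinear two-step map in the variables $(r,v,\theta)$. On $\{r=0\}$, each one-step Jacobian has the form displayed after (15). To first order, the two-step map multiplies $r$ by a number in $(0,1)$. It is therefore a local diffeomorphism whose stable subspace is not contained in $\{r=0\}$.

The stable manifold theorem [19, Theorem III.7] provides a manifold, tangent to that subspace, of points whose orbits converge to the fixed point. This manifold contains points with $r>0$. Along both cycles $t\langle v,Av\rangle<1.05$, so (10) accepts every unit step nearby.

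We obtain actual runs that converge, never backtrack, and have nonconvergent $t_k$. Thus Theorem 1 needs Assumption 2, and it does not extend to every run of the alternating rule.

## 6. Conclusion

For PCA on the sphere, the absolute ambient curvature reverses the feedback of the BB method, and the linearized long rule acquires a monotone potential. A run of that rule converging to a nondegenerate, nonresonant minimizer freezes unless it backtracks infinitely often. Under the hypotheses of Theorem 2, and outside a null set of initial pairs, runs with finitely many backtracks are asymptotically no faster than the best constant parameter.

The analysis has three limitations. First, for the alternating rule we obtain trapping regions but no almost-everywhere dichotomy. Second, Theorem 2 concerns almost every pair $(x_0,t_0)$, not a prescribed $t_0$, and gives no exact rate under persistent backtracking. Third, the potential uses $A+B=cI$. On Stiefel manifolds with several columns the multiplier is a matrix, and this identity generally fails.
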